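\documentclass[pre,twocolumn,a4paper,noshowpacs]{revtex4}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Optimal order-preserving forgetting for cross-situational acquisition of large lexicons under Weber's law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Forgetting can help an associative word learner that chooses referents with probabilities proportional to its confidences (Weber's law). We determine how much it can help when $N$ words are sampled uniformly at random, each with $C$ random confounding objects, in the limit $N\to\infty$ with $C/N\to\gamma\in(0,1)$. We allow every forgetting law that acts on each confidence separately, preserves their order, and erases those below a floor $\delta$ with $\ln(1/\delta)\leq N^{o(1)}$. Time is measured in units of $N\ln N/\ln(1/\gamma)$ trials, the number needed by the ideal associative learner. We prove that the best limiting accuracy at any fixed time $x>1$ is $(1-1/x)\,x^{-1/(x-1)}$, whatever the value of $\gamma$. It is attained by subtractive forgetting with a reset threshold tuned to $x$. Without the threshold, which is the rule proposed by Tilles and Fontanari, the accuracy after $o(N^2)$ trials tends to zero for every forgetting rate. The bound is specific to the sampling scheme: when the words follow a cyclic order, there are laws of the same class whose accuracy tends to one for all $x>1$.
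\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A child who hears an unfamiliar word usually has many things in view, and a single episode cannot reveal which of them is meant \cite{Quine,Bloom}. The ambiguity can be resolved across episodes, because the true referent keeps returning and the other objects do not \cite{Siskind}. Adults exploit this cross-situational information in the laboratory \cite{YuSmith,Kachergis}. The simplest account of their ability is associative: the learner keeps a confidence for every word-object pair and raises it whenever the two occur together.

When memory and the comparison of confidences are perfect, this learner is well understood. Smith et al.\ \cite{Smith} found the distribution of the number of surviving candidates, Blythe et al.\ \cite{Blythe} obtained learning times for large lexicons, and Reisenauer et al.\ \cite{Reisenauer} treated nonuniform contexts and mutual exclusivity. Less is known about imperfect learners. Memory decay has been explored in computational models \cite{Yurovsky,Ibbotson}. Holehouse and Blythe \cite{Holehouse} calculated learning times under exponential decay, for a learner that permanently discards an object once its confidence trails another by a fixed margin.

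Our starting point is the work of Tilles and Fontanari \cite{TF}. Having derived the learning rates of the ideal algorithm for random and for deterministic sampling of words, they imposed two limitations on it. The referent is chosen with probability proportional to its confidence, a prescription motivated by Weber's law, and a constant is subtracted from the confidences of a word whenever that word is absent. They judged the resulting model to be beyond analysis and simulated it for a lexicon of 18 words. The second limitation turned out to repair part of the damage done by the first. This raises the question of how much of the damage can be repaired if the forgetting law may be chosen freely.

We answer it for large lexicons whose contexts contain a fixed fraction of the $N$ objects. We consider all order-preserving forgetting laws that erase confidences below some floor. The floor may be very low, for instance any inverse power of $N$. Suppose that words are sampled uniformly at random and that the learner receives $x>1$ times the number of trials needed by the ideal algorithm. We show that the best accuracy in the limit $N\to\infty$ is
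\begin{equation}\label{Astar}
A^*(x)=\left(1-\frac1x\right)x^{-1/(x-1)} .
\end{equation}
The optimum is reached by a small change to the rule of Ref.~\cite{TF}: a confidence is erased when it falls below a threshold slightly less than one, instead of when it becomes negative. This reduces the number of trials needed for a given accuracy from at least order $N^2$ to order $N\ln N$. Even so, Eq.~(\ref{Astar}) is far from ideal. An accuracy of $90\%$ takes about 47 times longer than it takes the ideal algorithm. Under deterministic sampling, a suitable law removes the delay altogether to leading order.

Section \ref{sec:model} defines the scenario and the class of forgetting laws, and Sect.~\ref{sec:bound} proves the bound that all of them obey. In Sect.~\ref{sec:sub} we study subtractive forgetting and show that a threshold makes it optimal. Section \ref{sec:assume} shows by examples that random sampling, preservation of order and the condition on the floor are each needed for the bound. Section \ref{sec:disc} relates the results to earlier work and states their limitations.

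\section{Learning scenario and forgetting laws}\label{sec:model}

There are $N$ words and $N$ objects, and word $h$ names object $h$. A trial presents one word together with a context. The context consists of the correct object and $C$ confounders, drawn afresh and uniformly without replacement from the other $N-1$ objects. A trial is an \emph{exposure} of the word presented and is \emph{idle} for all other words. In random sampling the presented words are independent and uniform. In deterministic sampling they follow a fixed cyclic order. We write
\begin{equation}
q=\frac{C}{N-1},\qquad \rho=1-\frac1N .
\end{equation}

The confidences $p_{hi}$ start at zero. An exposure of $h$ adds one to $p_{hi}$ for each object $i$ in the context and leaves the others unchanged. A trial that is idle for $h$ replaces every $p_{hi}$ by $f(p_{hi})$. After $t$ trials the learner is asked for the meaning of $h$ and answers $i$ with probability
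\begin{equation}\label{weber}
\frac{p_{hi}}{\sum_j p_{hj}} ,
\end{equation}
which is the ratio rule of choice theory \cite{Luce}. If all these confidences vanish it guesses uniformly. The accuracy $A$ is the probability of a correct answer, averaged over the words, and the learning error is $1-A$.

A \emph{forgetting law} is any nondecreasing function $f$ on $[0,\infty)$ with $0\leq f(p)\leq p$. It need not be continuous. It has \emph{floor} $\delta\in(0,1)$ if $f(p)=0$ for $p<\delta$. A sequence of laws, one for each $N$, is \emph{admissible} if they have floors satisfying
\begin{equation}\label{floor}
\ln(1/\delta)\leq N^{o(1)} .
\end{equation}
Exponential and power-law decay with arbitrary rates are admissible once they are cut off at, say, $\delta=N^{-100}$. So are laws under which strong associations stop decaying. We will pay particular attention to the \emph{threshold laws}
\begin{equation}\label{thr}
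f(p)=\begin{cases} p-\beta & \text{if } p-\beta\geq\theta,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
The rule of Ref.~\cite{TF} is the case $\theta=0$, except that there a row of zeros is overwritten by the common value $1/N$. We leave such a row at zero. Our analysis of that rule in Sect.~\ref{sec:nothr} covers both conventions.

All limits are taken as $N\to\infty$ with $q\to\gamma\in(0,1)$. Except in Sect.~\ref{sec:nothr}, the number of trials is
\begin{equation}\label{time}
t=\lfloor xN\tau_0\rfloor,\qquad \tau_0=\frac{\ln N}{\ln(1/q)},
\end{equation}
with $x$ fixed. Here $\ln(1/q)$ is the single-word learning rate of Ref.~\cite{TF}, and $q^{\tau_0}=1/N$. The ideal algorithm never forgets and picks the largest confidence, so it can fail only if some confounder has been present at every exposure. After $K$ exposures there are on average $(N-1)q^K$ such confounders. Its accuracy therefore tends to zero for $x<1$ [see Eq.~(\ref{crowd}) below] and to one for $x>1$, under either sampling scheme.

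\section{Limits of order-preserving forgetting}\label{sec:bound}

In this section and the next, words are sampled randomly. The idea of the bound is as follows. Many confounders share almost all of the last $\tau_0$ exposures with the correct object. These exposures alone must therefore be unable to build a lasting association, whereas the whole history must have built one. We show that the first requirement limits the rate at which the second can be met.

\subsection{Following a single word}\label{sec:single}

Fix a word $h$ and let $X_s$ be the value of $p_{hh}$ after trial $s$. Both updates are nondecreasing maps. Hence a confidence that starts below another, and receives a subset of its increments, stays below it. In particular, no confounder ever overtakes the correct object. Likewise, a copy of $X$ restarted from zero at a later time lies below $X$ and is distributed as $X$ shifted in time. It follows that $\Pr(X_s>0)$ and $\Pr(X_s\geq y)$ are nondecreasing in $s$.

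We look backward from the test, as is customary for queues \cite{Loynes}. For this purpose we extend the sequence of trials into the infinite past, although the learner sees only trials $1,\ldots,t$. Let $G_j$ be the number of idle trials that follow the $j$th last exposure, up to the next exposure or the test. These gaps are independent and geometric,
\begin{equation}\label{geom}
\Pr(G_j=g)=\rho^g/N,\qquad g=0,1,\ldots .
\end{equation}
Let $Y_k$ be the value at time $t$ of a confidence that is zero just before the $k$th last exposure and is reinforced at each of the last $k$ exposures. The sequence $Y_k$ is nondecreasing, $Y_k\leq k$, and $X_t=Y_K$, where $K$ is the number of exposures seen by the learner. This number is binomial with mean $t/N$.

Let $M_k$ be the number of confounders present in all of the last $k$ contexts. It is a sum of $N-1$ indicators with mean $q^k$ and nonpositive covariances, so Chebyshev's inequality gives
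\begin{equation}\label{crowd}
\Pr\left[M_k<\tfrac12(N-1)q^k\right]\leq\frac{4}{(N-1)q^k}.
\end{equation}
If $K\leq k$, these confounders are tied with the correct object. If $K\geq k$, each of them has confidence at least $Y_k$.

Finally, the gaps have mean $N-1$ and variance $\rho N^2$. By the H\'ajek--R\'enyi maximal inequality \cite{HR}, for $\eta>0$ the inequalities
\begin{equation}\label{lln}
G_1+\cdots+G_j\geq(1-\eta)(N-1)j\quad\text{for all } j\geq k
\end{equation}
hold with probability at least $1-4/(\eta^2k)$.

\subsection{Small confidences}\label{sec:small}

Since Eq.~(\ref{weber}) involves only ratios, a tiny confidence could win if all its rivals were tinier still. Here we show that random timing makes this unlikely. Fix positive integers $\ell$ and $w\leq t$. Let $X'$ be the copy of $X$ restarted from zero at time $t-w$. For $s\geq w$, let $\mathcal L_s$ be the event that $X_s<1$ and that $X$ is below one at $\ell$ or more of the times in $(s-w,s]$.

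We first claim that for every level $y>0$,
\begin{equation}\label{sync}
\Pr(\mathcal L_t,\ X'_t<y\leq X_t)\leq\rho^{\ell}.
\end{equation}
Call a time $s\in(t-w,t]$ \emph{critical} if a copy of $X$ set to one at time $s$ would be at least $y$ at time $t$. This property depends only on the trials after $s$. If $X_s<1$ and $X_t\geq y$, then $s$ is critical, by monotonicity. If $s$ is critical and trial $s$ is an exposure, then $X'_s\geq1$ and so $X'_t\geq y$. Thus on the event in Eq.~(\ref{sync}) there are at least $\ell$ critical times, and all critical times are idle. Now reveal the trials in the order $t,t-1,\ldots$. We know whether a trial is critical before we reveal it, and it is then idle with conditional probability $\rho$. This proves Eq.~(\ref{sync}). Pulling a level backward in time in this way is the duality of Siegmund \cite{Siegmund}.

Next suppose that $f$ has floor $\delta$. Then $X_{t+1}>0$ requires either $X_t\geq\delta$ or an exposure at trial $t+1$. Hence
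\[
\Pr(X_t>0)\leq\Pr(X_{t+1}>0)\leq\Pr(X_t\geq\delta)+\frac1N ,
\]
that is, $\Pr(0<X_t<\delta)\leq1/N$. If instead $\delta\leq X_t<1$ and $X_t>2X'_t$, then the largest power of two not exceeding $X_t$ is a level $y\in(\delta/2,1)$ with $X'_t<y\leq X_t$. There are at most
\[
\Lambda=1+\log_2(1/\delta)
\]
such levels. Summing Eq.~(\ref{sync}) over them, we get
\begin{equation}\label{merge}
\Pr(\mathcal L_t,\ X_t>2X'_t)\leq\frac1N+\Lambda\rho^{\ell}.
\end{equation}

We also need to know that $\mathcal L_t$ accounts for most of the cases in which the confidence is small. For $s>t$, comparison with the copy restarted at time $s-t$ gives $\Pr(\mathcal L_s)\leq\Pr(\mathcal L_t)$. Moreover, among the times $s\in(t,t+w]$ with $X_s<1$, all but the first $\ell-1$ satisfy $\mathcal L_s$. Therefore
\[
w\Pr(\mathcal L_t)\geq\sum_{s=t+1}^{t+w}\Pr(X_s<1)-\ell .
\]
The last term of the sum is the smallest, so
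\begin{equation}\label{avg}
\Pr(\mathcal L_t)\geq\Pr(X_{t+w}<1)-\frac{\ell}{w}.
\end{equation}

\subsection{Rate of consolidation}\label{sec:convex}

Let $a_k=\Pr(Y_k<1)$, which is nonincreasing in $k$. We show that for every forgetting law
\begin{equation}\label{convex}
\rho\,a_k^2\leq a_{k-1}a_{k+1},\qquad k\geq2 .
\end{equation}
Apart from the factor $\rho$, this says that $a_k$ cannot decay at an accelerating rate. The proof adapts the path-switching argument of Karlin and McGregor \cite{KM}.

Take independent gaps $g_j$ and $g'_j$ distributed as in Eq.~(\ref{geom}), and write $f^g$ for the $g$th iterate of $f$. Define two independent chains, the second starting one step later than the first:
\begin{align*}
Z_0&=0,& Z_j&=f^{g_j}(Z_{j-1}+1)&&(j\geq1),\\
Z'_1&=0,& Z'_j&=f^{g'_j}(Z'_{j-1}+1)&&(j\geq2).
\end{align*}
Then $Z_j$ is distributed as $Y_j$ and $Z'_j$ as $Y_{j-1}$, so
\begin{align}
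a_k^2&=\Pr(Z_k<1,\ Z'_{k+1}<1),\label{ev1}\\
a_{k-1}a_{k+1}&=\Pr(Z_{k+1}<1,\ Z'_k<1).\label{ev2}
\end{align}
Let $J$ be the least $j\geq2$ for which $Z_j\leq Z'_{j-1}+1$. The event in Eq.~(\ref{ev1}) forces $J\leq k$.

Fix $j$ with $2\leq j\leq k$, and condition on values of the gaps of index less than $j$ for which $J\geq j$. Then $Z_{j-1}\geq Z'_{j-1}$. This is clear for $j=2$, and for $j>2$ it follows from $Z_{j-1}>Z'_{j-2}+1\geq Z'_{j-1}$. Put $y'=Z'_{j-1}+1$, and let $d\geq0$ be the least integer such that
\[
y=f^d(Z_{j-1}+1)\leq y' .
\]
If there is no such integer then $J\neq j$. Otherwise $J=j$ exactly when $g_j\geq d$, and we condition on this event too. Note that
\begin{equation}\label{close}
f(y')\leq y\leq y' .
\end{equation}
Indeed, $y=y'$ if $d=0$, and for $d\geq1$ the number $y$ is the image under $f$ of a number larger than $y'$.

The geometric distribution has no memory, so $g_j-d$, $g'_j$ and all later gaps are independent and geometric. Let $F_i(z)$ be the probability that a confidence starting at $z$ is below one after one gap followed by $i$ further exposures, each with its own gap. The conditional probabilities of the events in Eqs.~(\ref{ev1}) and (\ref{ev2}) are, respectively,
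\[
F_{k-j}(y)F_{k+1-j}(y')\quad\text{and}\quad F_{k+1-j}(y)F_{k-j}(y').
\]
Each $F_i$ is nonincreasing. The first gap is nonempty with probability $\rho$, so $F_i(y')\geq\rho F_i(f(y'))$. With Eq.~(\ref{close}) this gives
\[
\rho F_i(y)\leq F_i(y')\leq F_i(y).
\]
The second conditional probability is therefore at least $\rho$ times the first. Averaging and summing over $j\leq k$ proves Eq.~(\ref{convex}).

Suppose $a_k>0$ for some $k\geq2$. Then all $a_j$ are positive, and by Eq.~(\ref{convex}) the sequence $\ln a_j-\frac12(j-1)^2\ln\rho$ is convex for $j\geq1$. Its value at $j=1$ is at most zero. Extrapolating the chord from $1$ to $k$, we obtain
\begin{equation}\label{extra}
a_n\geq\rho^{n^2/2}\,a_k^{(n-1)/(k-1)},\qquad n\geq k\geq2 ,
\end{equation}
which also holds trivially when $a_k=0$.

\subsection{Learning the whole lexicon}\label{sec:whole}

All words are equivalent, so $A$ is the accuracy for the word $h$. Take
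\[
k=\lfloor\tau_0-\tau_0^{2/3}\rfloor .
\]
Then $(N-1)q^k\geq\rho\,q^{-\tau_0^{2/3}}$, which grows faster than any power of $\tau_0$. If $x<1$, then with probability tending to one $K\leq k$, and the correct object is tied with $M_k$ confounders. By Eq.~(\ref{crowd}), $A\to0$.

Now let $x\geq1$ and let the laws be admissible. By Eq.~(\ref{floor}), the number $m=\ln\Lambda+\sqrt{\tau_0}$ is $o(\tau_0)$. Choose
\[
\ell=\lceil mN\rceil,\quad w=\lceil N\sqrt{m\tau_0}\,\rceil,\quad n=\lceil\tau'+\tau'^{\,2/3}\rceil,
\]
where $\tau'=(t+w)/N$. With these choices
\begin{equation}\label{params}
\Lambda\rho^\ell\to0,\quad \frac{\ell}{w}\to0,\quad \frac{w}{Nk}\to0,\quad \frac nk\to x .
\end{equation}
Let $\mathcal G$ be the event that $k\leq K\leq n$, that at most $k$ exposures occur in $(t-w,t]$, and that $M_k\geq\frac12(N-1)q^k$. The inequalities of Chebyshev and Markov, together with Eq.~(\ref{crowd}), give $\Pr(\mathcal G)\to1$. On this event
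\begin{equation}\label{order}
X'_t\leq Y_k\leq X_t\leq n .
\end{equation}

Let $\mathcal S$ be the part of $\mathcal G$ on which $X_t>nY_k$. On the rest of $\mathcal G$ there are two possibilities. If $Y_k=0$, all confidences vanish and the answer is correct with probability $1/N$. If $Y_k>0$, it is correct with probability at most $X_t/(M_kY_k)\leq n/M_k$, which tends to zero. Hence
\[
A\leq\Pr(\mathcal S)+o(1).
\]

By Eq.~(\ref{order}), both $\mathcal S$ and $\mathcal G\cap\mathcal L_t$ are contained in the event $Y_k<1$. They are nearly disjoint: on $\mathcal S$ we have $X_t>2X'_t$, so Eqs.~(\ref{merge}) and (\ref{params}) give $\Pr(\mathcal S\cap\mathcal L_t)\to0$. Consequently
\[
\Pr(\mathcal S)\leq a_k-\Pr(\mathcal L_t)+o(1).
\]
The first $t+w$ trials contain at most $n$ exposures with probability tending to one, so $\Pr(X_{t+w}<1)\geq a_n-o(1)$. Equation (\ref{avg}) now yields
\begin{equation}
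A\leq a_k-a_n+o(1).
\end{equation}
We finish with Eq.~(\ref{extra}). We have $n^2/N\to0$ and $(n-1)/(k-1)\to x$, and $u^z\to u^x$ uniformly in $u\in[0,1]$ as $z\to x$. Thus $a_n\geq a_k^x-o(1)$. Since $k$ does not depend on $x$, setting $u_N=a_k$ proves the following bound.

\begin{theorem}\label{th:bound}
Let words be sampled randomly and let $q\to\gamma\in(0,1)$. For every admissible sequence of forgetting laws there are numbers $u_N\in[0,1]$ such that, for each fixed $x\geq1$, the accuracy after $\lfloor xN\tau_0\rfloor$ trials satisfies
\begin{equation}\label{bound}
A\leq u_N-u_N^{\,x}+o(1).
\end{equation}
For each fixed $x<1$ the accuracy tends to zero.
\end{theorem}

For $x>1$ the maximum of $u-u^x$ is attained at $u=x^{-1/(x-1)}$ and equals $A^*(x)$. So the learning error is at least $1-A^*(x)-o(1)$ for every admissible choice of laws.

\section{Subtractive forgetting}\label{sec:sub}

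\subsection{Learning without a threshold}\label{sec:nothr}

We first show that the rule of Ref.~\cite{TF} is very far from this bound. Let $\theta=0$, let $\beta$ depend on $N$ in any way, and let $t=o(N^2)$. The argument applies whether or not rows of zeros are overwritten by $1/N$. To prove that $A\to0$ we may pass to a subsequence along which $N\beta\to B\in[0,\infty]$. Put
\[
S_j=j-\beta(G_1+\cdots+G_j).
\]
We fix $k$, let $N\to\infty$, and then let $k\to\infty$. By Eq.~(\ref{crowd}), $M_k$ is at least a constant times $N$ with probability tending to one. The case $K\leq k$ then contributes $o(1)$ to the accuracy, because of ties, so we assume $K>k$.

Suppose $B\leq1$. Clipping at zero and overwriting can only raise a confidence, so each of the $M_k$ confounders has confidence at least $\max_{j\leq k}S_j$. As $N\to\infty$, the sums $S_1,\ldots,S_k$ converge in distribution to a random walk with steps $1-BW$, where $W$ is exponential with unit mean. These steps have nonnegative mean and are not identically zero, so the walk is almost surely unbounded above. Hence the maximum exceeds one with a limiting probability that tends to one as $k\to\infty$. When it does, the answer is correct with probability at most $(K+1)/M_k$. This contributes $O[(t/N+1)/N]=o(1)$.

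Suppose $B>1$. Let $R$ be the number of exposures since the last moment at which all the confidences of the word were zero, before any overwriting. Every object present in the last $R$ contexts is tied with the correct one. If $R\geq1$, the confidence of the correct object has not been clipped since that moment, so $0<X_t\leq S_R+1/N$. Choose $\eta>0$ such that $\beta(N-1)(1-\eta)\geq1+\eta$ for large $N$, and take $k\geq1/\eta$. Under Eq.~(\ref{lln}) we have $S_j\leq-1$ for all $j\geq k$, and therefore $R<k$. The answer is then correct with probability at most $1/M_k$. Hence $\limsup A\leq4/(\eta^2k)$, and $k$ is arbitrary.

\begin{theorem}\label{th:sub}
Let words be sampled randomly and let $q\to\gamma\in(0,1)$. For the subtractive rule of Ref.~\cite{TF}, with any forgetting rates $\beta_N$, the accuracy after $o(N^2)$ trials tends to zero.
\end{theorem}

\subsection{Learning with a threshold}\label{sec:thr}

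Slow subtraction lets the most recent contexts swamp the correct object, and fast subtraction erases the past. A threshold just below one avoids both failures. An isolated exposure is erased almost at once, and only two exposures in quick succession can start a lasting association. Once that happens, the subtraction is too slow to remove the correct object but fast enough to remove the confounders. The confidence behaves like the workload of a queue whose first customer in each busy period needs an exceptionally short service \cite{Welch}. We now make this precise.

Fix $u\in(0,1)$ and $\zeta>1$, and put $\lambda=-\ln u$. Let
\[
D=B^3\ln\frac{B^3}{q}+(1-B^3)\ln\frac{1-B^3}{1-q}.
\]
Since $D\to\ln(1/q)$ as $B\to1$, we can fix $B<1$ so close to one that $B^3>\gamma$ and that $\zeta D>\ln(1/q)$ at $q=\gamma$. In Eq.~(\ref{thr}) we take
\begin{equation}\label{choice}
\beta=B/N,\qquad \theta=1-\beta r,
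\end{equation}
where the integer $r\geq0$ is chosen next.

Consider the chain $Z_j$ of Sect.~\ref{sec:convex}, and let $\xi$ be the first $j\geq1$ with $Z_j=0$. Until then $Z_j=j-\beta(g_1+\cdots+g_j)$. Hence $\xi$ is the first $j$ that violates
\begin{equation}\label{survive}
g_1+\cdots+g_j\leq r+(j-1)/\beta .
\end{equation}
Let $\nu(r)$ be the probability that Eq.~(\ref{survive}) holds for all $j$, and let $\pi(r)=\Pr(g_1\leq r)=1-\rho^{r+1}$.

Each gap is stochastically smaller than $NW$, with $W$ exponential of unit mean. For independent copies $W_i$ of $W$ it follows that $\nu(r)\geq\sigma\pi(r)$, where
\[
\sigma=\Pr(W_1+\cdots+W_j\leq j/B\ \text{ for all } j\geq1).
\]
The constant $\sigma$ is positive, because a random walk with negative drift has a positive probability of never rising above its starting point. Conditioning on whether $g_1=0$ gives $\nu(r+1)\leq\nu(r)+1/N$, and $\nu(0)\leq1/N$. For large $N$ we can therefore take the least $r$ with $\nu(r)\geq\lambda/\tau_0$, and for this $r$
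\begin{equation}\label{nu}
\nu\tau_0\to\lambda,\qquad \pi\leq\nu/\sigma\to0 .
\end{equation}
In particular $r=o(N)$, so $\theta\to1$.

Excursions that return to zero take up little time. If $\xi=j\geq2$, then $g_1\leq r$ and $g_2+\cdots+g_j>(j-1)/\beta$. The Chernoff bound for exponential variables gives $\Pr(\xi=j)\leq\pi\kappa^{j-1}$, with $\kappa=e^{1-1/B}/B<1$. Hence
\begin{equation}
\mu=\sum_{j\geq2}(j-1)\Pr(\xi=j)\leq\frac{\pi\kappa}{(1-\kappa)^2}\to0 .
\end{equation}
Let $z_j=\Pr(Z_j=0)=\Pr(Y_j=0)$. The chain starts afresh at each visit to zero. So the probability that no infinite excursion starts before step $j$ is $v_j=1-\nu\sum_{i=0}^{j-1}z_i$, and
\[
0\leq v_j-z_j=\sum_{i=0}^{j-1}z_i\Pr(j-i<\xi<\infty)\leq\mu .
\]
Since $v_{j+1}=v_j-\nu z_j$, we get
\[
(1-\nu)v_j\leq v_{j+1}\leq(1-\nu)v_j+\nu\mu .
\]
By induction $0\leq v_j-(1-\nu)^j\leq\mu$, and therefore
\begin{equation}\label{expo}
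\left|z_j-(1-\nu)^j\right|\leq\mu\qquad\text{for all } j .
\end{equation}

We turn to the confounders. Let $k=\lceil\zeta\tau_0\rceil$. Suppose that $Y_k=0$ and that some confounder has a positive confidence at the test. Let $j$ be the number of exposures of the word since that confidence was last zero. The confidence is at most $Y_j$, so $j>k$. It equals
\[
H_j-\beta(G_1+\cdots+G_j),
\]
where $H_j$ is the number of the last $j$ contexts that contain the confounder. Under Eq.~(\ref{lln}) with $\eta=1-B$, positivity forces $H_j\geq B^2\rho j\geq B^3j$ for large $N$. For each fixed $j$ the variable $H_j$ is binomial with parameters $j$ and $q$, so this has probability at most $e^{-jD}$. Summing over $j$ and over the confounders, the probability of the situation we supposed is at most
\begin{equation}\label{weed}
\frac{4}{(1-B)^2k}+\frac{Ne^{-kD}}{1-e^{-D}},
\end{equation}
which tends to zero by the choice of $B$.

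Finally, let $\tau=t/N$ and $n=\lfloor\tau-\tau^{2/3}\rfloor$, so that $\Pr(K<n)\leq\tau^{-1/3}$. Suppose that $K\geq n$ and $Y_k=0<Y_n$, and that the event bounded in Eq.~(\ref{weed}) does not occur. Then the correct object is the only one with a positive confidence, and the answer is certainly correct. By Eqs.~(\ref{nu}) and (\ref{expo}),
\[
A\geq z_k-z_n-o(1)\geq u^{\zeta}-u^x-o(1),
\]
uniformly in $x\geq1$.

To remove $\zeta$, take sequences $\zeta_i\to1$ and $B_i\to1$ with each pair chosen as above. Choose $N_1<N_2<\cdots$ so that, for the $i$th pair and $N\geq N_i$, both the last error term and $1-\theta$ are below $1/i$. Use the $i$th pair for $N_i\leq N<N_{i+1}$. The resulting laws have floor $1/2$ for large $N$, so they are admissible. Together with Theorem \ref{th:bound}, this gives our main result.

\begin{theorem}\label{th:opt}
Let words be sampled randomly and let $q\to\gamma\in(0,1)$. For each $u\in(0,1)$ there are threshold laws, with $N\beta\to1$ and $\theta\to1$, whose accuracy after $\lfloor xN\tau_0\rfloor$ trials satisfies
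\begin{equation}
A\geq u-u^x-o(1)\qquad\text{for all } x\geq1 .
\end{equation}
Consequently, for each fixed $x>1$ the largest value of $\limsup A$ over all admissible sequences is $A^*(x)$, and threshold laws attain it as a limit.
\end{theorem}

The two theorems say more than Eq.~(\ref{Astar}). Given any admissible sequence, pass to a subsequence on which $u_N$ converges. If the limit is zero or one, the accuracy tends to zero at every $x$. Otherwise a single sequence of threshold laws does asymptotically at least as well at all $x$ simultaneously.

The optimal accuracy is $1/4$ at $x=2$. It reaches $0.5$ at $x\approx4.4$, $0.9$ at $x\approx47$ and $0.99$ at $x\approx760$. For large $x$ the optimal error is
\begin{equation}
1-A^*(x)\sim\frac{\ln x}{x},
\end{equation}
in contrast with the exponential decay of the error of the ideal algorithm.

\section{Effects of sampling, order and floor}\label{sec:assume}

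We now drop the three hypotheses of Theorem \ref{th:bound} one at a time. In each case the learner can hide information in very small confidences, and the accuracy can be brought arbitrarily close to one for any fixed $x>1$.

\subsection{Deterministic sampling}\label{sec:det}

Let $L=\lceil\tau_0+\sqrt{\tau_0}\,\rceil$, $b=N^{-3}$ and $c=b/L$, and define
\begin{equation}\label{detlaw}
f(p)=\begin{cases}
\max(p-b,0), & p\leq(N-1)b,\\
(N-2)b, & (N-1)b<p<1,\\
p-1+(N-2)b+c, & 1\leq p<1+b,\\
p, & p\geq1+b .
\end{cases}
\end{equation}
This is a forgetting law with floor $N^{-3}$. Successive exposures of a word are now separated by exactly $N-1$ idle trials. Consider an object whose confidence just before an exposure is $jc$, with $0\leq j\leq L$. If it is absent from the context, the next trial erases its confidence. If it is present and $j<L$, one idle trial takes it to $(N-2)b+(j+1)c$, and the remaining $N-2$ take it to $(j+1)c$. If it is present and $j=L$, it reaches $1+b$ and never decays again.

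An object thus acquires a permanent confidence exactly when it appears in $L+1$ consecutive contexts of the word. For $x>1$ and large $N$ the correct object has done so by time $t$. The probability that some confounder has done so is at most
\[
N(x\tau_0+1)q^{L}\leq(x\tau_0+1)\,q^{\sqrt{\tau_0}}\to0 .
\]
For every word except the one presented at trial $t$, the confidences that are not permanent add up to at most $N^2b=1/N$. We have proved the following.

\begin{theorem}\label{th:det}
Let words be sampled deterministically and let $q\to\gamma\in(0,1)$. The admissible laws of Eq.~(\ref{detlaw}) have accuracy tending to one after $\lfloor xN\tau_0\rfloor$ trials, for every fixed $x>1$.
\end{theorem}

\subsection{Forgetting that does not preserve order}

We return to random sampling and fix $x>1$. Let $c=N^{-2}$ and $L=\lceil x'\tau_0\rceil$, with $x'<x$. Set $f(p)=0$ for $p<c$, set $f(p)=p-1+c$ for $1\leq p<1+Lc$, and set $f(p)=p$ otherwise. This map has a floor and satisfies $f(p)\leq p$, but it is not monotone.

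With probability tending to one, every exposure of the word is followed by an idle trial before the next exposure or the test. An object that has appeared $j\leq L$ times then has confidence $jc$, and an object that has appeared more often has confidence above one. Since $K/\tau_0\to x$ in probability, the correct object is of the second kind. By the Chernoff bound, the probability that some confounder is also of that kind is at most $N^{1-x+\eta}+o(1)$, where $\eta\to0$ as $x'\to x$. For $x'$ close to $x$ the confounders therefore have total confidence at most $NLc\to0$ with high probability, and $A\to1$.

\subsection{Very low floors}

Again take random sampling and fix $x>1$ and a large constant $B$. Let $c=1-B/(N-1)$ and $\omega=2c^{-t}\ln N$, and define
\[
\Phi(y)=\lfloor y\rfloor+(y-\lfloor y\rfloor)^{\omega},\qquad f(p)=\Phi\!\left(c\,\Phi^{-1}(p)\right).
\]
The map $\Phi$ is an increasing bijection of $[0,\infty)$, so $f$ is a forgetting law. Since $\Phi(y+1)=\Phi(y)+1$, the variables $y_i=\Phi^{-1}(p_{hi})$ gain one at each reinforcement and are multiplied by $c$ at each idle trial. The mean of $y_h$ is at most $\sum_{j\geq1}\langle c^{G_1}\rangle^j=1/B$. Hence $y_h<1$ with probability at least $1-1/B$.

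With probability tending to one, every confounder has missed an exposure, so that $y_i\leq y_h-c^t$. When also $y_h<1$, we find
\[
p_{hi}/p_{hh}\leq(1-c^t)^\omega\leq N^{-2}.
\]
Thus $A\geq1-1/B-o(1)$. Up to time $t$ all nonzero confidences are at least $\delta=c^{t\omega}$, so imposing this floor changes nothing. Since $c^{-t}=N^{O(1)}$, it satisfies $\ln(1/\delta)=N^{O(1)}$. The exponent $o(1)$ in Eq.~(\ref{floor}) therefore cannot be replaced by $O(1)$.

\section{Discussion}\label{sec:disc}

The model, and the observation that forgetting can assist a learner bound by Weber's law, are due to Tilles and Fontanari \cite{TF}. Their evidence came from simulations and from a calculation of the effect of one idle trial. What we have added is the exact extent of this assistance for large lexicons, a law that realizes it, and a proof that the original rule falls short by a factor of at least order $N/\ln N$ in time. The analysis of Holehouse and Blythe \cite{Holehouse} concerns one decay law and a learner whose eliminations are permanent. Our learner has no record other than the decaying confidences, and we optimize over the law. We know of no earlier bound of this kind for word learning. The programme of bounding a whole class of memory mechanisms at once has a precedent in the work of Lahiri and Ganguli on synapses \cite{Lahiri}. Log-convexity of return probabilities is classical for totally positive Markov chains \cite{Liggett}, and Eq.~(\ref{convex}) is an approximate version that holds for an arbitrary monotone $f$.

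The form $u-u^x$ has a simple reading. Lasting associations are started by chance, at a rate $\lambda=-\ln u$ per unit of $x$. A word is answered correctly if such an association started at some time, but none started during the last unit of time, which is too short to remove the confounders that came with it. This event has probability $e^{-\lambda}-e^{-\lambda x}$. Theorem \ref{th:bound} says that no admissible law does better than this game of chance. It follows that the choice between random and deterministic sampling, which does not affect the large-$N$ learning curve of the ideal algorithm on this time scale, becomes decisive under Weber's law.

The curve does not depend on the precise form of Eq.~(\ref{weber}). If the answer is chosen with probability proportional to $p_{hi}^{\,\alpha}$ for a fixed $\alpha>0$, the bound $n/M_k$ in Sect.~\ref{sec:whole} becomes $n^\alpha/M_k$, which still tends to zero. The construction of Sect.~\ref{sec:thr} is unaffected, since it leaves only one confidence positive.

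The results have clear limits. They are asymptotic, and the error terms in our proofs vanish slowly because $\tau_0$ grows only as $\ln N$. We therefore make no quantitative claim about experiments with a few dozen words \cite{Kachergis}. The theorems do not cover contexts of bounded size, or the limit $t\to\infty$ at fixed $N$. Words are learned independently, so mutual exclusivity is not used, and the decay depends on the confidence alone and not on its age. Finally, the optimal rate $\beta$ sits just below the frequency of the word. We have not determined the best single law for a lexicon in which the frequencies differ widely.

\end{document}
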